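# Learning a Concave Delivery Curve for Video Streaming: An $n^{4/7}$ Regret Lower Bound at Intermediate Buffer Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Kumar reduce video streaming under an average power constraint to a single client problem in which power has a price, and propose that each client learn its own solution. We determine how fast this can be done, by any algorithm, when the price is fixed and the unknown delivery probability is a concave, Lipschitz function of transmission power.

Over $n$ time-slots, with a playback buffer of size $B$ and the other parameters fixed, the minimax regret is
$$\sqrt n+\min\{\sqrt{Bn},\ n^{3/5}B^{-1/5}\},$$
up to a factor $O(\log^3 n)$. This holds at every positive price for which streaming can be worthwhile. Regret is therefore not monotone in the buffer size. It rises from $\sqrt n$ to $n^{4/7}$ at $B=n^{1/7}$, and returns to $\sqrt n$ at $B=\sqrt n$. The lower bound persists when the powers come from a suitable known menu of at most $2B$ nonzero levels.

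## I. INTRODUCTION

A mobile video client rarely knows how reliable its link is at a given transmission power. It has to find out while the video is playing, and each experiment risks either wasted energy or an outage. The playback buffer protects the viewer against random losses, so one might expect it to protect against the errors of learning as well.

The buffer also has an opposite effect. A good scheduler transmits harder as the buffer drains, so each buffer level has its own best power, and a larger buffer leaves more to learn. This paper finds the balance between the two effects.

### A. Past Works

Singh and Kumar [1], [2] decouple the clients through a price on power and study the threshold structure of the single client problem. In [1] they argue that this structure makes learning fast, but give no rate. Later work gives index-based learning with sublinear regret [3] and learning of threshold policies [4], both for finitely many actions.

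Optimistic algorithms achieve regret $\tilde O(\sqrt n)$ in finite communicating MDPs [5]. For a controlled birth–death queue, the leading term can even be made independent of the buffer size [6]. These bounds grow with the number of actions. When there is no state, concavity removes that dependence, and the rate is $\sqrt n$ [7], [8]. Convexity also gives $\tilde O(\sqrt n)$ in several inventory models [9], [10], and the rate $n^{3/5}$ appears in [10] when concavity is dropped. We know of no earlier lower bound above $\sqrt n$ for a buffer controlled through a single unknown concave curve.

Several of our tools are borrowed. The lower bound uses Assouad's hypercube method, as is done for bandits with covariates [11]. The upper bound uses optimism in episodes [5] and refinement of intervals by local tests, as in [7], [12]. Steering a buffer with small drifts goes back to Berry and Gallager [13].

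### B. Challenges

For the lower bound, changing the channel near one power changes the value of a packet at every buffer level. The learner also controls which levels it visits, and may avoid those where it is ignorant. For the upper bound, estimating the whole concave curve gives only $n^{3/5}$, and each change of policy can cost order $B$.

### C. Our Contribution

For a fixed price and the concave channels of Section II, Theorems 1 and 2 give the following rates. The lower bounds lose only a constant, and the upper bounds lose $O(\log^3n)$.

| Buffer size | Minimax regret |
|---|---|
| $B\le n^{1/7}$ | $\sqrt{Bn}$ |
| $n^{1/7}\le B\le n^{1/2}$ | $n^{3/5}B^{-1/5}$ |
| $B\ge n^{1/2}$ | $\sqrt n$ |

Thus no use of threshold structure, indices or concavity can give regret $\tilde O(\sqrt n)$ uniformly in the buffer size.

We obtain the hard channels by solving the Bellman equation in reverse: we choose the value function first, and then construct a channel for which it is exact. This hides $J\lesssim B$ independent bits in the curve, each of size $1/(BJ^2)$. Most bits remain unknown as long as this size is below $\sqrt{J/n}$, which leads to $J\approx\min\{B,(n/B^2)^{1/5}\}$ and regret $\sqrt{Jn}$.

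## II. SYSTEM DESCRIPTION

*Buffer.* A packet plays for $T\ge2$ slots. The buffer level $x_t\in\{0,\dots,B\}$ is measured in slots, with $B\ge T$ and $x_0=0$. A level is *open* if $x\le B-T+1$, and *full* otherwise. At an open level the scheduler chooses an action $u=(q,E)$, with quality $q\in\{1,\dots,Q\}$ and power $E\in[0,1]$. At a full level it idles. The packet is delivered with probability $P(q,E)$, independently of the past, and
$$x_{t+1}=(x_t-1)^++T\cdot\mathbf 1\{\text{delivery}\}.$$

*Channel.* The class $\mathcal P$ consists of all $P$ that are nondecreasing in both arguments, concave in $E$, and satisfy $0\le P(q,E)\le E$. Each $P(q,\cdot)$ is then 1-Lipschitz. Only monotonicity is assumed in [1]. The extra restrictions make our lower bound stronger, and are used in the upper bound.

*Streaming cost.* A slot at level $0$ costs $1$, and power $E$ costs $\lambda E$. A delivered packet of quality $q$ costs $\lambda_q$, where $0=\lambda_1\le\dots\le\lambda_Q$. Each outage period costs $\lambda_O\ge0$. We charge this when the period ends, which differs from the convention of [1] by at most $\lambda_O$ in total.

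We assume $0<\lambda<T$. If $\lambda\ge T$, a packet costs at least the outage it prevents, and never transmitting is optimal for every $P\in\mathcal P$.

## III. PROBLEM FORMULATION

Let $C_t$ be the cost of slot $t$, and let $\rho_B(P)$ be the optimal long-run average cost. A learner knows $n$ and every parameter except $P$. It observes deliveries and may randomize. Define
$$R_n=\mathbb E\sum_{t<n}C_t-n\rho_B(P),\qquad R^*(n,B)=\inf_{\text{learner}}\ \sup_{P\in\mathcal P}R_n,$$
$$\Phi(n,B)=\sqrt n+\min\{\sqrt{Bn},\ n^{3/5}B^{-1/5}\}.$$

Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on $T,Q$ and the cost weights. They do not depend on $n$ or $B$.

## IV. SINGLE CLIENT PROBLEM

Describe an action by its success probability $p_u$ and its cost $c_u=\lambda E+\lambda_qp_u$. More generally, a *menu* is any compact subset of $[0,1]\times[0,\infty)$ that contains the idle action $(0,0)$. If a packet is worth $D$, the *surplus* of the menu and the *gap* of an action are
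$$\psi(D)=\max_u(Dp_u-c_u),\qquad G(u,D)=c_u-Dp_u+\psi(D)\ge0.$$

For a function $h$ on the levels, the packet value at an open level is
$$D_h(x)=h((x-1)^+)-h((x-1)^++T)-\lambda_O\mathbf 1\{x=0\}.$$
Put
$$\mathcal Lh(x)=\begin{cases}1-\psi(D_h(0)),&x=0,\\ h(x-1)-h(x)-\psi(D_h(x)),&x\ge1\text{ open},\\ h(x-1)-h(x),&x\text{ full}.\end{cases}$$

Let $G_t=G(u_t,D_h(x_t))$ at open levels and $G_t=0$ at full levels, and let $\Gamma=\sum_{t<n}G_t$. Given the past and $u_t$, the mean of $C_t+h(x_{t+1})-h(x_t)$ is $\mathcal Lh(x_t)+G_t$. Hence, under any policy,
$$\mathbb E\sum_{t<n}C_t=\mathbb E\sum_{t<n}\mathcal Lh(x_t)+\mathbb E\Gamma+h(0)-\mathbb Eh(x_n).\tag{1}$$
In particular, $\mathcal Lh\ge\rho$ implies $\rho_B\ge\rho$, and $\mathcal Lh\equiv\rho$ implies $\rho_B=\rho$.

**Lemma 1.** For every menu there is an $h$ with $\mathcal Lh\equiv\rho_B$ and $|h(x+1)-h(x)|\le L:=T(1+\lambda_O)$.

*Proof.* Let $V_\beta$ be the optimal $\beta$-discounted cost. Couple two systems started at $x$ and $x+1$.

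If the lower system imitates the upper, their costs agree until they are at levels $0$ and $1$. In that slot the lower pays at most $1+\lambda_O$ more, and then they merge. Thus $V_\beta(x)-V_\beta(x+1)\le1+\lambda_O$.

Now let the upper system imitate the lower, idling when it is full. It pays no more until they merge, or until the lower receives a packet at level $B-T+1$. In the latter case the imitator is at $B-T+1$ and the other system is at $B$. The first bound then gives $V_\beta(x+1)-V_\beta(x)\le(T-1)(1+\lambda_O)$.

Finally, take a subsequential limit of $V_\beta-V_\beta(0)$ and $(1-\beta)V_\beta(0)$ in the discounted Bellman equation as $\beta\uparrow1$. ∎

The next lemma shows that two packet values describe the problem to accuracy $O(1/B)$.

**Lemma 2.** For every menu there are $\sigma\in[0,1+\lambda_O]$ and $\rho_\infty$, independent of $B$, such that $h(x)=-\sigma x$ satisfies $\mathcal Lh\ge\rho_\infty$, and
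$$\rho_\infty\le\rho_B\le\rho_\infty+C/B.$$
Suppose in addition that all $p_u\le1/T-\alpha$ for some $\alpha>0$. Then $\sigma$ is the unique solution of
$$\sigma-\psi(\sigma T)=1-\psi(\sigma T-\lambda_O),\tag{2}$$
both sides equal $\rho_\infty$, and $\rho_B\le\rho_\infty+Ce^{-cB}$, with constants that also depend on $\alpha$.

*Proof.* Call the left and right sides of (2) $A_1(\sigma)$ and $A_0(\sigma)$. We have $A_1(0)=0$ and $A_0(0)=1$. Since $\psi$ is 1-Lipschitz, $A_1-A_0\ge\sigma-1-\lambda_O$. So the two functions first meet at some $\bar\sigma\le1+\lambda_O$.

Let $\sigma$ maximize the concave function $A_1$ on $[0,\bar\sigma]$, and set $\rho_\infty=A_1(\sigma)\ge0$. The values of $\mathcal Lh$ are $A_0(\sigma)$, $A_1(\sigma)$ and $\sigma$. All are at least $\rho_\infty$.

The one-sided optimality conditions for $\sigma$ give a mixture of actions with zero gap at $D=\sigma T$ and mean success probability $\bar p\le1/T$. If $\sigma<\bar\sigma$, we can take $\bar p=1/T$. Use this mixture at all open levels $x\ge1$. At level $0$, use a zero-gap action if $\sigma=\bar\sigma$, and the same mixture otherwise.

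Let $\pi$ be a stationary law of this policy. If $\sigma<\bar\sigma$, stationarity of $\mathbb Ex_t$ gives $\pi(0)=\pi(\text{full})$. In either case, the one-step identity behind (1) shows that the average cost is at most
$$\rho_\infty+2(1+\lambda_O)\pi(\text{full}).$$
The drift is nonpositive at $x\ge1$ and equals $-1$ at full levels. Stationarity of $\mathbb Ex_t^2$ therefore gives $2(B-T+2)\pi(\text{full})\le T^2$.

If all $p_u\le1/T-\alpha$, then $A_1$ is strictly increasing and $A_0$ is nonincreasing, so $\sigma=\bar\sigma$ is their unique crossing. For a small $\gamma>0$ we have $\mathbb E[e^{\gamma x_{t+1}}\mid x_t]\le(1-c)e^{\gamma x_t}+C$. This gives $\pi(\text{full})\le Ce^{-\gamma B}$. ∎

We will specify channels through their surplus functions. Let $\psi:[\lambda,\infty)\to[0,\infty)$ be convex, with $\psi(\lambda)=0$ and right derivative $\psi'$. Define
$$E_\psi(D)=\frac{D\psi'(D)-\psi(D)}{\lambda},\qquad P_\psi(q,E)=\inf_{D\ge\lambda}\frac{\lambda E+\psi(D)}{D}.$$

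**Lemma 3.** Suppose that $E_\psi\le1$.

(a) The channel $P_\psi$ belongs to $\mathcal P$, has surplus $\psi$ (zero below $\lambda$), and is at most $\sup\psi'$. The action $(1,E_\psi(D))$ has success probability $\psi'(D)$ and zero gap at $D$.

(b) On $[E_\psi(D_1),E_\psi(D_2)]$, the channel depends only on the restriction of $\psi$ to $[D_1,D_2]$. Suppose $\psi$ is changed inside $[D_1,D_2]$, preserving convexity and the values and derivatives at the ends. Then the channel changes only on that interval of powers, and by at most $\sup|\Delta\psi|/\lambda$.

(c) Suppose $\psi''\asymp\kappa$ on $[D-r,D+r]$, where $D+r=O(1)$. Then $|E-E_\psi(D)|\ge c\kappa r$ implies $G((q,E),D)\ge c'\kappa r^2$.

*Proof.* $P_\psi$ is an infimum of nonnegative increasing affine functions of $E$. Taking $D=\lambda$ bounds it by $E$, and letting $D\to\infty$ bounds it by $\sup\psi'$.

The function $E_\psi$ is nonnegative and nondecreasing. The ratio defining $P_\psi$ has derivative $\lambda(E_\psi(D)-E)/D^2$ in $D$, so its infimum is located where $E_\psi$ crosses $E$. This proves (a) and (b).

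For (c), when $|D'-D|\le r$ we have $|E_\psi(D')-E_\psi(D)|\le C\kappa|D'-D|$, and
$$G((1,E_\psi(D')),D)=\psi(D)-\psi(D')-\psi'(D')(D-D')\ge c\kappa(D-D')^2.$$
The gap of $(1,E)$ is convex in $E$ and vanishes at $E_\psi(D)$. Other qualities have gaps at least as large. ∎

## V. A FAMILY OF HARD CHANNELS

Fix $\delta\in(0,1/100)$. Constants in this section may depend on $\delta$, with the exception of $C_0$.

**Lemma 4.** There are constants $B_0$, $w_0\ge1$ and $\vartheta\in(0,1)$ with the following property. Let
$$B\ge B_0,\qquad w\in(0,1]\cup[w_0,\vartheta B],\qquad \varepsilon=w^2/B^3.$$
Then there exist channels $P_\theta\in\mathcal P$ indexed by $\theta\in\{0,1\}^J$, nonincreasing functions $h_\theta$, a number $\rho$, and disjoint sets $X_1,\dots,X_J$ of open levels, satisfying (i)–(iv) below. Here $G_\theta(u,x)$ denotes the gap of $u$ under $P_\theta$ at the value $D_{h_\theta}(x)$.

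(i) $\mathcal Lh_\theta\equiv\rho$ under $P_\theta$.

(ii) $P_\theta\le1/T+C_0/B$. For $x\le B/2$, every action satisfies $1-TP_\theta(u)\le C_0G_\theta(u,x)$.

(iii) Each $P_\theta(u)$ depends on at most one bit of $\theta$. If it depends on one, it is at least $1/T$, and flipping that bit changes it by $O(\varepsilon)$.

(iv) $|X_j|\le w+1$, and at most $20\delta B$ levels lie outside $\bigcup_jX_j$. If $x\in X_j$ and $\theta,\theta'$ differ only in bit $j$, then every action satisfies
$$G_\theta(u,x)+G_{\theta'}(u,x)\ge c\varepsilon.$$

*Proof.* For a function $f$ of a real variable, write
$$\bar f(s)=\sum_{i=0}^{T-1}f(s-i),\qquad p[f]=\frac{f'}{\bar f'},\qquad N[f](s)=\sum_{i=0}^{T-1}\int_{s-i}^sf''.$$
Then
$$p[f]-\frac1T=\frac{N[f]}{T\bar f'}.\tag{3}$$
We will take the decrements of $h$ to be $\rho+f$, with $s$ measuring distance from the top of the buffer. The Bellman equation then reads $\psi(T\rho+\bar f)=f$, and we use this to define $\psi$. The resulting function is convex when $p[f]$ is nondecreasing.

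Fix $\bar\rho\in(\lambda/T,\min\{1,\lambda\})$, and a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$.

*Step 1: the base profile.* Let
$$\varphi(s)=a\Big(\frac sB+\frac16\Big(\frac sB-\delta\Big)_+^3\Big),$$
where $a$ is chosen so that $\varphi(B)=1-\bar\rho+\lambda_O/T$. Thus $a\asymp1$, uniformly in $\delta$.

The function $\ell=\log\varphi'$ is constant up to $\delta B$. On $(\delta B,B]$ it satisfies $0\le\ell'\le1/B$ and $\ell''\asymp B^{-2}$. Since $1/p[\varphi](s)=\sum_ie^{\ell(s-i)-\ell(s)}$, on $[\delta B,B]$ we get
$$p[\varphi]'\asymp\frac{\min\{1,s-\delta B\}}{B^2},\qquad 0\le p[\varphi]-\frac1T\le CB\,p[\varphi]',\qquad p[\varphi]\le\frac{e^{T/B}}T.\tag{4}$$

The full levels require a correction. Set $\zeta_k=-k$ for $0\le k\le T-2$, and let each later $\zeta_k$ be the average of the preceding $T-1$ terms. This recursion is given by a primitive stochastic matrix, so $\zeta_k$ converges geometrically to some $-k_0\in[-(T-2),0]$. Put
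$$z(s)=\sum_{k\ge0}(\zeta_k+k_0)\chi(s+k_0-k),\qquad f_0=\varphi+\frac aBz.$$
The recursion gives $\bar z=Tz$ for $s\ge T-1-k_0$. Consequently
$$f_0-\frac{\bar f_0}T=\frac{a(T-1)}{2B}\quad\text{on }[T-1-k_0,\ \delta B],\tag{5}$$
and $N[f_0]=N[\varphi]$ on $[\delta B,B]$.

For $s\ge\delta B/2$, the function $z$ and its first three derivatives are $O(e^{-cB})$. By (3), on $[\delta B,B]$ the quantity $p[f_0]-1/T$ equals $p[\varphi]-1/T$ times a factor that is $1+O(e^{-cB})$ in $C^1$. By (4), for large $B$, the function $p[f_0]$ starts at $1/T$ and is nondecreasing on $[\delta B,B]$. Moreover $p[f_0]'\asymp B^{-2}$ on $[\delta B+T,B]$.

*Step 2: the base channel.* For $f=f_0$, define
$$\Psi(d)=\Big(\frac dT+\frac{a(T-1)}{2B}\Big)^+\ \text{ for }d\le\bar f(\delta B),\qquad \Psi(\bar f(s))=f(s)\ \text{ for }\delta B\le s\le B,\tag{6}$$
and continue $\Psi$ along its tangent beyond $\bar f(B)$. The pieces join by (5). Since $\Psi'(\bar f(s))=p[f](s)$, the function $\Psi$ is convex. Also $\Psi(d)=d/T+O(1/B)$ for $0\le d\le\bar f(B)$.

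Set
$$s_x=B-x-k_0,\qquad d^*=\bar f_0(s_1)-\lambda_O,\qquad \rho=1-\Psi(d^*),\qquad \psi_0(D)=\Psi(D-T\rho).$$
Then $d^*=T(1-\bar\rho)+O(1/B)$ and $\rho=\bar\rho+O(1/B)$. The function $\psi_0$ vanishes up to
$$D_{\rm lo}=T\rho-\frac{aT(T-1)}{2B}>\lambda,$$
and $\sup E_{\psi_0}=\bar\rho/\lambda+O(1/B)<1$. So Lemma 3 provides a channel. On the range of $D$ corresponding to $s\in[\delta B+T,B]$, we have $\psi_0''=p[f_0]'/\bar f_0'\asymp1/B$.

Define $h$ by $h(x-1)-h(x)=\rho+f(s_x)$. Then $D_h(x)=T\rho+\bar f(s_x)$ at open levels $x\ge1$, and $D_h(0)=T\rho+d^*$. We check that $\mathcal Lh\equiv\rho$.

- At a full level, $k=B-x\le T-2$, so $f(s_x)=a(k+\zeta_k)/B=0$.
- At an open level with $s_x<\delta B$, we have $f(s_x)=a(k+\zeta_k)/B\ge0$. Also $f(s_x)\le f(\delta B)$, because $z$ is bounded and $f$ increases on $[\delta B/2,\delta B]$. Thus (5) and (6) give $\Psi(\bar f(s_x))=f(s_x)$.
- At the other open levels $x\ge1$, this equality is part of (6).
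- At level $0$, the equation is the definition of $\rho$.

All decrements of $h$ are positive.

*Step 3: narrow perturbations, for $w\le1$.* Let $r=aw/(3B)$ and $\tilde\chi(y)=y\chi(y)$. Consider the levels with $s_x\in[\delta B+2T,B-2T]$. Their packet values are at least $a/B$ away from those of all other open levels $x\ge 1$. Discard the one, if any, whose value is within $r$ of $D_h(0)$. Give each remaining level its own bit, with $X_j=\{x\}$, and put
$$\psi_\theta(D)=\psi_0(D)+\frac{\eta r^2}{B}\sum_x\theta_x\,\tilde\chi\Big(\frac{D-D_h(x)}r\Big).$$

For a small constant $\eta$, we still have $\psi_\theta''\asymp1/B$ on the range above. The surplus is unchanged at every $D_h(x)$, so (i) holds with $h_\theta=h$. Lemma 3(b) gives (iii).

Flipping $\theta_x$ moves the optimal power at level $x$ by an amount of order $r/B$. Every power is at least half this distance from one of the two optima. Lemma 3(c) gives the inequality in (iv). At most $\delta B+O(1)$ levels are left uncovered.

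*Step 4: wide perturbations, for $w_0\le w\le\vartheta B$.* Take $w_0=2T/\delta$. Pack consecutive blocks $[\tau_j,\tau_j+w+T]$ into $[\delta B+2T,B-2T]$. Discard the at most two blocks whose images under $\bar f_0$ contain $d^*$. With $b(y)=(y(1-y))_+^4$, put
$$e_j(s)=\eta\Big(\frac wB\Big)^3b\Big(\frac{s-\tau_j}w\Big),\qquad f_\theta=f_0+\sum_j\theta_je_j.$$
Both $e_j$ and $\bar e_j$ are supported in block $j$. On that block, write $e=e_j$ and $f=f_0+e$. Then (3) gives
$$p[f]-p[f_0]=\frac{N[e]}{T\bar f'}-\Big(p[f_0]-\frac1T\Big)\frac{\bar e'}{\bar f'}.\tag{7}$$

For $k\le3$ we have $e^{(k)}=O(\eta w^{3-k}/B^3)$. Also $\bar f'\asymp1/B$ and $\bar f''=O(B^{-2})$. Hence the last term of (7) is $O(\varepsilon)$, and the derivative of the whole right side is $O(\eta/B^2)$. For a small constant $\eta$, it follows that $p[f]'\asymp B^{-2}$.

Define $\psi_\theta$ and $h_\theta$ from $f_\theta$ as in Step 2, keeping the same $\rho$. Again $\psi_\theta''\asymp1/B$ on the range above. Neither $D_h(0)$ nor the surplus at that value has changed, so (i) holds.

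We next compare the channels. Since $\bar e=Te+O(\varepsilon)$ and $e/B=O(\varepsilon)$,
$$e-p\bar e=O(\varepsilon)\quad\text{whenever }p=1/T+O(1/B).\tag{8}$$
If $\theta_j=1$, the mean value theorem shows that $\psi_\theta-\psi_0$ at $D=T\rho+\bar f(s)$ has the form (8). Lemma 3(b) now gives (iii).

The function $b''$ has four zeros in $[0,1]$. Let $X_j$ consist of the levels for which $(s_x-\tau_j)/w$ lies in $[0,1]$, at distance at least $\delta$ from these zeros. Each block loses at most $9\delta w$ levels in this way. For small $\vartheta$, at most $20\delta B$ levels are left uncovered in all.

For $x\in X_j$, the function $e''$ has constant sign and magnitude at least $cw/B^3$ on $[s_x-T,s_x]$. By (7), for small $\vartheta$,
$$|p[f](s_x)-p[f_0](s_x)|\ge cw/B^2.$$
The optimal power at $x$ is $\big((T\rho+\bar f)p[f]-f\big)/\lambda$, evaluated at $s_x$. By (8), flipping bit $j$ moves it by at least $cw/B^2-O(\varepsilon)$. This is at least $cw/(2B^2)$ for small $\vartheta$. Lemma 3(c), with $\kappa=1/B$ and $r\asymp w/B$, gives (iv).

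*Step 5: property (ii).* In both constructions, $\sup\psi_\theta'=p[f_0](B)$. The first claim follows from (4).

Since $\psi_\theta(D_{\rm lo})=0$, every action has $c_u\ge D_{\rm lo}p_u$. Convexity gives $\psi_\theta(D)\ge(D-D_{\rm lo})/T$. Therefore
$$G(u,D)\ge(D-D_{\rm lo})(1/T-p_u).$$
For large $B$, the factor $D_{h_\theta}(x)-D_{\rm lo}$ is at least $Ta/4$ when $1\le x\le B/2$, and at least $T(1-\bar\rho)/2$ when $x=0$. These bounds are uniform in $\delta$. ∎

## VI. LOWER BOUND ON THE REGRET

Throughout this section $\theta$ is drawn uniformly at random, and expectations include this draw. We first show that a good learner cannot spend most of its time on a small set of levels, even if that set is chosen in hindsight.

**Lemma 5.** Take a family from Lemma 4, and compute $\Gamma$ using $h_\theta$. Suppose $n\ge B^2$ and $\mathbb E\Gamma\le n/B$. Let $Y$ be any random set of levels with $\mathbb E|Y|\le21\delta B$. Then, with probability at least $1/2$, at most $C_1\sqrt\delta\,n$ slots are spent in $Y$. The constant $C_1$ does not depend on $\delta$.

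*Proof.* Let $N_y$ be the number of slots spent at level $y$. Let $p_t$ be the success probability in slot $t$, and let $v_t=Tp_t-1+\mathbf 1\{x_t=0\}$ be the drift. For $F(x)=(B/2-x)_+^2$, property (ii) gives
$$\mathbb E[F(x_{t+1})-F(x_t)\mid\theta,\text{past},u_t]\le-B\mathbf 1\{x_t=0\}+C_0BG_t+T^2.$$
Summing over $t$, we get $\mathbb EN_0\le Cn/B$.

By (ii) again, $\sum_tv_t^+\le TC_0n/B+N_0$. Since $\mathbb E\sum_tv_t=\mathbb Ex_n\ge0$, the variable $Z=B+N_0+\sum_t|v_t|$ has mean at most $Cn/B$.

From any level $y\ge1$, the buffer moves by at least one. Hence
$$|x_{t+1}-y|-|x_t-y|\ge\operatorname{sgn}(x_t-y)(x_{t+1}-x_t)+\mathbf 1\{x_t=y\}.$$
It follows that $N_y\le Z+|M_y|$, where
$$M_y=\sum_t\operatorname{sgn}(x_t-y)(x_{t+1}-x_t-v_t),\qquad \mathbb EM_y^2\le T^2n.$$
By the Cauchy–Schwarz inequality,
$$\sum_{y\in Y}N_y\le|Y|Z+\Big(|Y|\sum_{y=1}^BM_y^2\Big)^{1/2}.$$
With probability at least $1/2$, each of $|Y|$, $Z$ and $\sum_yM_y^2$ is at most six times its mean. The right side is then at most $C(\delta n+\sqrt\delta B\sqrt n)\le C_1\sqrt\delta\,n$. ∎

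Call bit $j$ *learned* if its posterior probability $\pi_t(j)$ leaves $(\frac14,\frac34)$ at some time $t\le n$.

**Lemma 6.** Suppose each success probability depends on at most one bit. Suppose those that depend on a bit change by $O(\varepsilon)$ when it is flipped, and are bounded away from $0$ and $1$. Then the bits are independent under the posterior, and the expected number of learned bits is $O(n\varepsilon^2)$.

*Proof.* The likelihood is a product of factors, each depending on at most one bit. This gives independence. In each slot, at most one of the martingales $\pi_t(j)$ moves, and by Bayes' rule it moves by $O(\varepsilon)$. Hence $\sum_j\mathbb E(\pi_n(j)-\frac12)^2=O(n\varepsilon^2)$. Doob's maximal inequality completes the proof. ∎

Very small and very large buffers are handled with a single bit.

**Lemma 7.** Fix $B_0$ and $K_0$. For all large $n$, we have $R^*(n,B)\ge c\sqrt n$ whenever $B<B_0$ or $B>\sqrt{n/K_0}$. The constants may depend on $B_0$ and $K_0$.

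*Proof.* Let $\mu=1$ in the first case and $\mu=1/T$ in the second. For a small constant $\alpha$, apply Lemma 3 to
$$\psi_0(D)=(\mu-\alpha)D-\lambda\mu+\alpha\lambda^2/D.$$
Here $E_{\psi_0}(D)=\mu-2\alpha\lambda/D$ and $\psi_0''>0$ on $(\lambda,\infty)$. All success probabilities are at most $\mu-\alpha$. The power $p:=\mu-2\alpha$ succeeds with probability $p$.

In the first case, take $h$ from Lemma 1 and put $\rho=\rho_B$. Using power $p$ at levels $0$ and $1$ only has average cost $\lambda/T+O(\alpha)$, so $\rho<1$. Under any policy, $\Pr(x_t=0)\ge\alpha^B$.

In the second case, take $h$ and $\rho=\rho_\infty$ from Lemma 2. Bound both sides of (2) using power $p$, and average them with weights $Tp$ and $1-Tp$. This gives
$$\rho\le\lambda p+(1-Tp)(1+\lambda_Op)<1.$$
Under any policy, $0\le\mathbb Ex_n\le\mathbb EN_0-\alpha Tn$.

In both cases $\mathbb EN_0\ge c_0n$. Also $\psi_0(D_h(0))=1-\rho>0$, so $D_h(0)>\lambda$. Put
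$$\psi_1(D)=\psi_0(D)+\eta r^2\tilde\chi\big((D-D_h(0))/r\big),\qquad r=\eta n^{-1/4},$$
with $\eta$ a small constant. For large $n$, this function is convex and agrees with $\psi_0$ at every value of $D_h$. So $h$, $\rho$ and the bound on $\mathbb EN_0$ apply to both channels.

By Lemmas 3(b) and 6, for small $\eta$ the bit is learned with probability at most $c_0/2$. By Lemma 3(c), the two gaps of any action at level $0$ sum to at least $cr^2$. Thus $\mathbb E\Gamma\ge cnr^2\ge c'\sqrt n$. By (1), the mean regret is at least $\mathbb E\Gamma-LB_0$ in the first case, and at least $\mathbb E\Gamma-Cne^{-cB}$ in the second. ∎

**Theorem 1.** For the model of Section II, there are $c,n_0>0$ such that
$$R^*(n,B)\ge c\,\Phi(n,B)\qquad\text{for all }n\ge n_0,\ B\ge T.$$

*Proof.* Choose $\delta$ with $C_1\sqrt\delta\le1/2$. By Lemma 7, we may assume that $B\ge B_0$ and $n\ge K_0B^2$, for a large constant $K_0\ge1$. In the remaining cases $\Phi=O(\sqrt n)$.

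Take a family from Lemma 4 with
$$nw^4(w+1)\le c_1B^7,\tag{9}$$
where $c_1$ is a small constant. Since $h_\theta$ is nonincreasing, (1) shows that the mean regret is at least $\mathbb E\Gamma$. We claim that $\mathbb E\Gamma\ge cn\varepsilon$. Because $\varepsilon\le1/B$, we may assume $\mathbb E\Gamma\le n/B$.

Let $Y$ consist of the levels outside $\bigcup_jX_j$, together with the sets $X_j$ of all learned bits. By Lemma 6 and (9),
$$\mathbb E|Y|\le20\delta B+C(w+1)n\varepsilon^2\le21\delta B.$$
By Lemma 5, the expected number of slots spent outside $Y$ is at least $n/4$.

In each such slot, there is a $j$ with $x_t\in X_j$ and $\pi_t(j)\in(\frac14,\frac34)$. This last event is determined by the history. On it, posterior independence and property (iv) show that the conditional mean of $G_t$ is at least $c\varepsilon/4$, whichever action is chosen. This proves the claim.

It remains to choose $w$. Put $\nu=c_1B^7/(2n)$.

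- If $\nu\ge w_0^5$, take $w=\nu^{1/5}$. For large $K_0$ this is at most $\vartheta B$, and $n\varepsilon\asymp n^{3/5}B^{-1/5}$.
- Otherwise, take $w=(\nu/w_0^5)^{1/4}\le1$. Then $n\varepsilon\asymp\sqrt{Bn}$.

Both choices satisfy (9). Since $B\le\sqrt n$, both give $n\varepsilon\ge c\,\Phi(n,B)$. ∎

## VII. ONLINE LEARNING

We now show that Theorem 1 is tight up to logarithmic factors. If $B>\lceil\sqrt n\rceil$, the learner acts as though the buffer had size $\lceil\sqrt n\rceil$. By Lemma 2, this adds $O(\sqrt n)$ to the regret. So assume $B\le\lceil\sqrt n\rceil$.

### A. Cells

Let $\ell_{\max}=\lceil\log_2n\rceil$. A *cell* is a quality $q$ together with an interval $I=[kr,(k+1)r]$, where $r=2^{-\ell}$, $2\le\ell\le\ell_{\max}$ and $1\le k\le2^\ell-2$. Its *stencil* consists of the powers $E_i=(k-1+i)r$ for $i=0,\dots,3$. Its *hull* is $[E_0,E_3]\subseteq[0,1]$. With $P_i=P(q,E_i)$, its *defect* is
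$$d(I)=P_1+P_2-P_0-P_3\in[0,r].$$
The defect is the sum of the magnitudes of two second differences. By concavity, $P(q,\cdot)$ stays within $d(I)$ of the line through $(E_1,P_1)$ and $(E_2,P_2)$ on the whole hull.

The *roots* are the cells with $k=1$ or $k=2^\ell-2$. For each quality, they tile $[2^{-\ell_{\max}},1-2^{-\ell_{\max}}]$. Splitting a cell replaces it by its two halves, whose hulls lie inside its own. The current cells are called *leaves*.

To *play* $E$ in cell $I$, draw the actual power from a distribution on the stencil with mean $E$ and all four weights at least $1/8$. An equal mixture of the uniform law and a suitable law on $\{E_0,E_3\}$ does this.

After $m$ plays of $I$, let $\hat P_i$ be the importance-weighted estimate of $P_i$, and let $\hat d$ be the resulting estimate of the defect. Put $\omega(m)=12\sqrt{\log n/m}$. The weighted observations lie in $[0,8]$, and there are at most $4Qn$ cells. By the Azuma–Hoeffding inequality, for large $n$ the *good event*
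$$|\hat P_i-P_i|\le\omega(m)\quad\text{for all cells, all }i,\text{ and all counts }m\ge1\text{ reached}$$
has probability at least $1-1/n$.

A cell that has been played supplies a *band*. Its center is the line through $(E_1,\hat P_1)$ and $(E_2,\hat P_2)$, and its radius is $|\hat d|+5\omega(m)$. On the good event, the band at $E\in I$ contains $P(q,E)$. It also contains the success probability of playing $E$ in $I$ or in a child of $I$.

### B. The Algorithm

**Algorithm 1.** Start with the roots as leaves, and repeat the following episode.

1. Give each leaf the narrowest available band among its own, its parent's, and the band with center $0$ and radius $1$.
2. Form the menu consisting of $(0,0)$ and all pairs $(p,\lambda E+\lambda_qp)$, where $E$ lies in a leaf of quality $q$ and $p\in[0,1]$ lies in that leaf's band at $E$. Obtain $\bar h$ for this menu from Lemma 1.
3. At each open level $x$, select a member of this menu with zero gap at $D_{\bar h}(x)$, and play its power in its leaf. Let $W_t$ be the radius of the band used, with $W_t=0$ when idling.
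4. End the episode once its values of $W_t$ sum to at least $B$. Update the estimates, and split each played leaf with $\ell<\ell_{\max}$ and $\hat d>8\omega(m)$.

On the good event, the splitting rule has two consequences.

- A cell that is split has $d(I)\ge4\omega(m)$, so its band has radius at most $4d(I)$.
- A played leaf that is not split has a band of radius at most $13\omega(m)$. At depth $\ell_{\max}$, this uses $d(I)\le1/n$.

**Lemma 8.** With $W=\sum_{t<n}W_t$, we have $R_n\le C(\mathbb EW+B)$.

*Proof.* Suppose the estimates at the start of an episode are accurate in the sense of the good event. Every true action is then within $O(1/n)$ of a member of the episode's menu. The values $D_{\bar h}$ are bounded by Lemma 1. Applying (1) to $\bar h$ under the true channel shows that the menu's optimal average cost is at most $\rho_B+C/n$.

The selected and actual success probabilities differ by at most $2W_t$, and the mean powers agree. So the conditional mean of $C_t+\bar h(x_{t+1})-\bar h(x_t)$ is at most $\rho_B+C/n+CW_t$. When the estimates are inaccurate, it is still $O(1)$, and this has probability at most $1/n$.

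Sum over $t$. There are at most $1+W/B$ episodes, and the telescoped terms of each are at most $LB$. ∎

Let $S$ be a finite set of packet values, each $O(1)$ in magnitude, and let $1\le K\le n$. Call a cell *flat* if
$$d(I)\le K^{-2}\big(G((q,E),D)+1/n\big)$$
for every $D\in S$ and every $E$ in its hull. The error caused by a flat cell is small compared with the gap paid for using it.

**Lemma 9.** At most $C|S|K\log^2n$ cells are not flat.

*Proof.* Fix $q$, $D\in S$ and a length $r$. It suffices to show that the inequality fails for $O(K\log n)$ cells. Put
$$H(E)=\lambda E-\max\{D-\lambda_q,\lambda/2\}P(q,E)+\psi(D).$$
This function is bounded and convex, and $0\le H(E)\le G((q,E),D)$.

At most three hulls contain a fixed minimizer of $H$ in their interior. We count the cells to its right; the count on the left is symmetric. Put $y_k=H(kr)+1/n$ and $g_k=y_{k+1}-y_k$. Both sequences are nonnegative and nondecreasing there. If cell $k$ fails the inequality, then
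$$g_{k+1}-g_{k-1}\ge\frac\lambda2d(I)\ge\frac{\lambda y_{k-1}}{2K^2}.$$

If $g_{k+1}\ge y_{k-1}/K$, then $y_{k+2}\ge(1+1/K)y_{k-1}$. Otherwise $g_{k-1}+\frac1{nK}\le2y_{k-1}/K$, and so
$$g_{k+1}+\frac1{nK}\ge\Big(1+\frac\lambda{4K}\Big)\Big(g_{k-1}+\frac1{nK}\Big).$$
The monotone sequences $y_k$ and $g_k+\frac1{nK}$ lie in $[n^{-2},C]$. Each alternative can therefore occur only $O(K\log n)$ times. ∎

**Theorem 2.** For the model of Section II, there are $C,n_0$ such that Algorithm 1 satisfies
$$R_n\le C\,\Phi(n,B)\log^3n\qquad\text{for all }P\in\mathcal P,\ n\ge n_0,\ B\ge T.$$

*Proof.* Let $h$ be any $L$-Lipschitz function with $\mathcal Lh\ge\rho$ under the true channel. Let $S$ be the set of values of $D_h$. By (1),
$$\mathbb E\Gamma\le R_n+n(\rho_B-\rho)+LB.\tag{10}$$
We bound $W$ on the good event. Its complement contributes at most $1$ to $\mathbb EW$.

If the leaf played in slot $t$ has a flat parent $I'$, then the actual power lies in the hull of $I'$. Hence
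$$W_t\le4d(I')\le4(G_t+1/n)/K^2.$$
These slots contribute at most $4(\Gamma+1)/K^2$.

Every other leaf is a root or has a parent that is not flat. By Lemma 9, there are at most $M=C|S|K\log^2n$ such cells. Consider one that is played $m$ times in all. Its count more than doubles in $O(\log n)$ episodes, and each of these contributes at most $B+1$. The remaining episodes contribute at most
$$\sum_{i\le m}13\,\omega(i/2)\le C\sqrt{m\log n}.$$
Summing over cells and using the Cauchy–Schwarz inequality,
$$\mathbb EW\le C\sqrt{Mn\log n}+CMB\log n+4(\mathbb E\Gamma+1)/K^2.$$

Combine this with Lemma 8 and (10). If $K$ is at least a suitable constant $K_1$, the term $CR_n/K^2$ can be moved to the left side. We obtain
$$R_n\le C\log^3n\,\Big(\sqrt{|S|Kn}+|S|KB\Big)+\frac{Cn(\rho_B-\rho)}{K^2}.\tag{11}$$
The algorithm depends on neither $h$ nor $K$, so we are free to choose them.

If $B\le n^{1/7}$, take $h$ from Lemma 1 and $K=K_1$. Then $|S|\le B$ and $\rho=\rho_B$, so (11) is $O(\sqrt{Bn}\log^3n)$.

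If $n^{1/7}<B\le\lceil\sqrt n\rceil$, take $h$ from Lemma 2 and $K=K_1\lceil(n/B^2)^{1/5}\rceil$. Then $|S|\le2$ and $\rho_B-\rho\le C/B$. Each of $\sqrt{Kn}$, $KB$ and $n/(BK^2)$ is $O(n^{3/5}B^{-1/5})$.

Larger buffers were reduced to $B=\lceil\sqrt n\rceil$ at the start of the section. ∎

## VIII. EXTENSIONS

*Finite power menus.* The powers in [1] form a finite set. In each of our hard families, the optimal power at a given open level takes at most two values as $\theta$ varies. The same holds for the policy of Lemma 2 used in Lemma 7. Restrict the scheduler to these at most $2B$ powers, together with idling. This preserves the bounds on $\rho_B$ and only restricts the learner. So Theorem 1 holds for a known finite menu, which depends on $n$ and $B$.

*Many clients.* Consider $N$ clients with the same parameters and price, and unrelated channels. Theorem 1 was proved under a prior. If the channels are drawn independently from it, the other clients' observations are merely private randomness for each client. Hence even a centralized learner has total regret at least $cN\Phi(n,B)$. Running Algorithm 1 at each client matches this up to $O(\log^3n)$.

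*Finite-horizon benchmark.* By (1) and Lemmas 1 and 2, the least $n$-slot cost with a known channel is at least $n\rho_B-C\min\{B,n/B\}$. Using a buffer of size $\min\{B,\lceil\sqrt n\rceil\}$ shows that it is at most $n\rho_B+C\sqrt n$. Thus the growth of regret beyond order $\sqrt n$ comes from not knowing the channel, rather than from starting with an empty buffer.

*Remaining questions.* We have not closed the logarithmic gap, and we have not treated a price that is itself being learned. The channels of Lemma 4 have curvature of order $B$ on a short interval of powers, so the rate under a fixed bound on curvature is also left open.
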